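# Exact Bayesian Entropy-Rate Estimation with Context Trees Is #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Bayesian Context Trees (BCT) framework, the evidence and the predictive distribution of a discrete time series are given exactly by fast recursions. The posterior of the entropy rate is instead explored by simulation, at a cost that grows like $4^b$ for $b$ bits of accuracy. We show that computing the posterior mean of the entropy rate to $b$ bits is #P-hard, in the worst case over the data. This holds for every fixed alphabet and prior hyperparameter, when the maximal depth is part of the input and is at most logarithmic in the sample size $n$. The posterior distribution function and quantiles are also #P-hard, and achieving accuracy $n^{-k}$ in any of these tasks is #W[1]-hard with parameter $k$. The proof constructs, from any directed graph, time series of polynomial length whose entropy posteriors reveal the number of its cycles of a given length.

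**Index Terms**—Entropy estimation, Bayesian context trees, entropy rate, Monte Carlo, counting complexity

## I. Introduction

Estimating the entropy rate of a discrete time series is a classical problem in information theory, with applications ranging from neuroscience to language; see the review [1]. Papageorgiou and Kontoyiannis [2], [3] treat it within the BCT framework of [4]. They draw independent variable-memory chains from the posterior and evaluate the entropy rate of each. They establish consistency and asymptotic normality for positive-ergodic chains in the model class, and they use the average of the samples as a point estimate.

Simulation converges slowly: each additional bit of accuracy quadruples the number of samples. By contrast, the prior predictive likelihood and the predictive distribution are computed exactly by recursions on a tree [4]. For independent data with a Dirichlet prior, the posterior mean of the entropy even has a closed form [5]. It is therefore natural to ask whether the sampler of [2] can be replaced by an exact recursion, or by any method whose cost is polynomial in the sample size and the number of correct digits. We show that no deterministic method of this kind exists unless $\mathrm{FP}=\#\mathrm P$.

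The alphabet size $m\ge2$ and the prior hyperparameter $\beta\in(0,1)$ are arbitrary but fixed. The input is a time series of length $n$ and a maximal depth $D$ with $m^D\le n$. In this range the entropy rate of any single chain is easy to compute, so the difficulty lies in the averaging.

Our first result is a reduction (Theorem 1). The number of $k$-cycles in a directed graph can be recovered, in polynomial time, from posterior means of the entropy rate known to within $n^{-(4k+2)}$.

The second result extends this to the posterior distribution function and its quantiles, and hence to the endpoints of credible intervals (Theorem 2).

The third gives the consequences (Theorem 3). In the worst case over the data, these tasks are #P-hard at accuracy $2^{-b}$ and #W[1]-hard at accuracy $n^{-k}$. For rational $\beta$, a #P oracle also suffices to compute the posterior mean, so that classification is exact. All logarithms are natural.

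## II. Background: Exact Bayesian Computation

**Closed forms.** Wolpert and Wolf [5] computed posterior moments of the entropy of an independent source. The closest earlier work for Markov chains is that of Strelioff, Crutchfield and Hübler [6]. As an alternative to sampling, they obtain a closed form for the posterior mean of a surrogate: a cross-entropy whose context weights are fixed by the data. In the entropy rate itself these weights are stationary probabilities, which depend on all the parameters.

**Hardness of integration.** Exact inference in Bayesian networks is #P-hard [7], and integrating a polynomial over a simplex is NP-hard [8]. There the network or the integrand is part of the input. Here the form of the prior and the functional are prescribed, so an instance has to be encoded in the transition counts of one string. We know of no earlier hardness result for this problem.

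**Counting cycles.** Let $c_k(G)$ be the number of simple directed cycles of length $k$ in a directed graph $G$ with $N$ vertices and no loops or parallel arcs. We use two known results. Computing the number $c_N(G)$ of Hamiltonian cycles is #P-hard [9]. Computing $c_k(G)$ is #W[1]-hard with parameter $k$; see [10] and [11, Theorem 1.2].

**Tools.** Interpolation in counting reductions goes back to Valiant [9], and our numerical version is a form of Richardson extrapolation. The expansion of the stationary distribution is an instance of the perturbation theory of [12]. Averaging path probabilities over Dirichlet parameters gives a walk driven by Pólya urns [13], and negative urn parameters classically describe sampling without replacement. Our reduction uses actual data to extrapolate to the parameter values $0$ and $-1$.

## III. Bayesian Context Trees

Let $A=\{0,\dots,m-1\}$. A model is a proper $m$-ary tree $T$ of depth at most $D$, with a probability vector on $A$ attached to each leaf. The next symbol is drawn from the vector at the leaf that is a suffix of the past. The data $x=x_{-D+1}^n$ include an initial context of length $D$.

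**Prior.** Starting from the root, each node at depth less than $D$ is a leaf with probability $\beta$, and otherwise has $m$ children. The leaf vectors are independent $\mathrm{Dir}(1/2,\dots,1/2)$ variables. Writing $\pi$ for the prior and posterior laws and $\bar H\in[0,\log m]$ for the entropy rate, let
$$\mu(x)=\mathbb E[\bar H\mid x],\qquad F_x(h)=\pi(\bar H\le h\mid x).$$

**The complete tree.** Let $T_D$ be the complete tree of depth $D$. Its $L=m^D$ leaves are called *states*. A *transition* $e=(e^-,e^+)$ is a pair of states in which $e^+$ is obtained from $e^-$ by deleting the oldest symbol and appending a new one. States that differ only in their oldest symbol are *siblings*; they have the same successors.

Given $T_D$, with transition probabilities $\theta_e$ and stationary distribution $\nu$,
$$\bar H=-\sum_e\nu(e^-)\,\theta_e\log\theta_e. \tag{1}$$

We have $\pi(T_D)\ge(1-\beta)^L$. The Krichevsky–Trofimov bound [3, Lemma 4.1], applied at each leaf, gives
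$$P(x\mid T_D)\ge\big(m\,n^{(m-1)/2}\big)^{-L}\max_\theta P(x\mid T_D,\theta). \tag{2}$$

**Posterior moments.** Given $T_D$ and $x$, the rows of $\theta$ are independent Dirichlet vectors. The parameter $\alpha_e$ is the number of occurrences of $e$ plus $1/2$. For nonnegative integers $j_e$, write $\theta^j=\prod_e\theta_e^{j_e}$, and let $\alpha_s$ and $j_s$ denote sums over the transitions out of $s$. Then
$$\mathbb E\,\theta^j=\frac{\prod_e(\alpha_e)_{j_e}}{\prod_s(\alpha_s)_{j_s}}, \tag{3}$$
$$-\mathbb E[\theta^j\log\theta_e]=\mathbb E[\theta^j]\,\big(\psi(\alpha_s+j_s)-\psi(\alpha_e+j_e)\big),\qquad s=e^-. \tag{4}$$
Here $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$, and $\psi$ is the digamma function.

## IV. Time Series That Count Cycles

Fix $G$ with $N\ge2$ vertices. Split each vertex into an entrance and an exit, joined by an arc, and let each original arc run from the exit of its tail to the entrance of its head. Call the result $G'=(V,E)$. Every vertex of $G'$ has in-degree one or out-degree one. The cycles of $G'$ correspond to those of $G$, with their lengths doubled.

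The data will spend most of their time on one cycle of states, with occasional detours indexed by $V$ and much rarer jumps between detours indexed by $E$. Below, $c$ denotes a constant that may change from line to line. All constants, including those in $O(\cdot)$, depend only on $m$ and $\beta$.

**Lemma 1.** *In polynomial time one can find $D$, with $100(|V|+|E|)\le L\le N^c$, and a permutation $\sigma$ of the states such that every $(s,\sigma(s))$ is a transition. The cycles of $\sigma$ are $C$ and $C_v$, $v\in V$, and they contain distinct marked states with the following properties.*

*(a) For $v\in V$, the states $g_v\in C$ and $w_v\in C_v$ are siblings. No two of the $g_v$ are siblings.*

*(b) For $a=(u,v)\in E$, the states $p_a\in C_u$ and $q_a\in C_v$ are siblings.*

*(c) Along $C_v$, from $\sigma(w_v)$ to $w_v$, all the states $q_a$ precede all the states $p_a$.*

*Proof.* Call the elements of $V\cup E$ junctions. Form one cyclic list consisting of $V$. For each $v$, form another consisting of $v$, then the arcs entering $v$, then the arcs leaving $v$. Each junction appears exactly twice; label its appearances $0$ and $1$.

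Give each junction $J$ two binary blocks $B_J,B'_J$, all distinct and of a common length $\ell=O(\log N)$. Each block consists of $01110$ followed by a binary index with a $0$ inserted after every digit. Set $D=2\ell+1$, which gives the bounds on $L$.

Turn each list into a cyclic word by writing $iB_JB'_Ji$ for the appearance of $J$ with label $i$. The pattern $111$ occurs only in the initial $01110$ of a block. Hence each of the halves $iB_J$ and $B'_Ji$ occurs exactly once in these words. Every window of length $D$ contains a whole half, so all windows are distinct, and they form disjoint cycles of states. Mark the siblings $0B_JB'_J$ and $1B_JB'_J$ for each $J$. Then (a)–(c) hold.

It remains to include the other states, which we do by Hierholzer's procedure. View the states as edges of the de Bruijn graph on $A^{D-1}$. Our cycles are edge-disjoint closed trails, so the unused edges form a balanced subgraph. If any remain, strong connectivity gives an unused edge leaving a vertex of some trail. Follow unused edges until that vertex is reached again, and insert this closed walk into the trail. Repeating this uses all states and preserves the order of the marked ones. ∎

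**The data.** Obtain $\tau$ from $\sigma$ by exchanging the successors of $g_v$ and $w_v$ for every $v$. Then $\tau$ is a single cycle. It leaves $C$ at $g_v$, traverses $C_v$ from $\sigma(w_v)$ to $w_v$, and rejoins $C$ at $\sigma(g_v)$.

Let $f=\sigma$ on $C$ and $f=\tau$ off $C$. Every orbit of $f$ enters $C$. We distinguish three types of transition:

- the *default* transitions $(s,f(s))$;
- the *gates* $(g_v,\tau(g_v))$;
- the *rare* transitions, which are all the others.

For $a=(u,v)\in E$, the rare transition $e_a=(p_a,\sigma(q_a))$ is called a *jump*. Let $R_a$ be the path with the same endpoints that follows $f$ from $p_a$ to $g_v$, takes the gate there, and follows $f$ to $\sigma(q_a)$.

For integers $M,Q$ and $t\in\mathbb Z+\frac12$, define
$$\alpha_e=QM\,\mathbf 1\{e\text{ is a step of }C\}+M\,\mathbf 1\{e^+=\tau(e^-)\}+t+\sum_{a\in E}\big(\mathbf 1\{e\in R_a\}-\mathbf 1\{e=e_a\}\big). \tag{5}$$
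With $c_0$ a sufficiently large constant, we use the range
$$3/2\le t\le L,\qquad Q\ge L^{c_0},\qquad Q^4\le M\le Q^6. \tag{6}$$

Each term of (5) has equal inflow and outflow at every state. The numbers $\alpha_e-\frac12$ are therefore balanced nonnegative integers, and their support contains the cycle $\tau$. An Euler circuit gives a string $x=x(M,Q,t)$ with exactly these transition counts. Its length satisfies
$$\max(QM,LM)\le n\le3LQM.$$
The row sums are $\alpha_s=(Q+1)M+O(L)$ on $C$ and $\alpha_s=M+O(L)$ off $C$, where the $O(L)$ terms do not depend on $M$ or $Q$.

**Lemma 2.** *Under (6), $\pi(T\ne T_D\mid x)\le e^{-Q}$.*

*Proof.* If $T\ne T_D$, some group of siblings shares one parameter vector. In this group choose a state $s'$ that is not one of the $g_v$, and another state $s$. The transition $(s',\tau(s))$ is rare. So the last symbol of $\tau(s)$ has empirical frequency at least $1/(3Q)$ after $s$, and $O(L/M)$ after $s'$.

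Any common parameter misses one of these frequencies by at least $1/(12Q)$. Both states occur at least $M$ times. By Pinsker's inequality, the likelihood under $T$ is at most $e^{-M/(72Q^2)}$ times the maximum likelihood under $T_D$. By (2),
$$\pi(T\ne T_D\mid x)\le e^{-M/(72Q^2)}\Big(\frac{m\,n^{(m-1)/2}}{1-\beta}\Big)^L\le e^{-Q^2/72+O(L\log Q)}\le e^{-Q}.\qquad∎$$

**The stationary distribution.** For the rest of this section, expectations are conditional on $x$ and $T_D$. Call the probabilities of the non-default transitions the *variables*, and let $\eta$ be their sum. A variable $\theta_e$ is *based in $C$* if $e^-\in C$.

By (3) and (6), each variable satisfies $\mathbb E\theta_e^i\le(2/Q)^i$ for integers $1\le i\le Q$. Minkowski's inequality gives
$$\mathbb E\eta^i\le(2mL/Q)^i,\qquad 1\le i\le Q. \tag{7}$$

Let $\nu_0$ be uniform on $C$. For $s\notin C$, let $\phi_s(s')$ be the indicator that $s$ lies on the orbit $s',f(s'),\dots$. For $s\in C$, let $\phi_s(s')$ be $-1/|C|$ times the number of steps that this orbit takes to reach $s$. In both cases,
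$$\phi_s(s')-\phi_s(f(s'))=\mathbf 1\{s'=s\}-\nu_0(s).$$
Averaging over $s'\sim\nu$ and using stationarity,
$$\nu(s)=\nu_0(s)+\sum_{e\text{ non-default}}\nu(e^-)\,\theta_e\,\big[\phi_s(e^+)-\phi_s(f(e^-))\big]. \tag{8}$$

Each bracket is at most $L$ in absolute value. Iterating (8) yields, for $K\ge1$, a polynomial $\nu_K(s)$ of degree at most $K$ in the variables, such that
$$|\nu(s)-\nu_K(s)|\le(L\eta)^{K+1}. \tag{9}$$
The absolute values of its coefficients sum to at most $L^{cK}$. Letting $K\to\infty$ gives the Taylor series $\tilde\nu$ of $\nu$ at the origin, which satisfies the balance equations. Every nonconstant monomial of $\tilde\nu$ contains a variable based in $C$, since $\nu_0$ vanishes elsewhere.

From now on, write $y=1/M$ and $z=1/Q$.

**Lemma 3.** *Let $1\le K\le L$. For each $t$ there are polynomials $P_0,P_1,P_2$, of degree at most $K$ in each argument, such that throughout the range (6),*
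$$\big|\mu(x)-P_0(y,z)-P_1(y,z)\log Q-P_2(y,z)\log M\big|\le(L^c/Q)^K. \tag{10}$$
*The polynomial $P_2$ is the truncated Taylor series in $(y,z)$ of the rational function*
$$\mathbb E\sum_{e\text{ rare}}\nu_K(e^-)\,\theta_e. \tag{11}$$

*Proof.* By Lemma 2, (7) and (9), we may condition on $T_D$ and replace $\nu$ by $\nu_K$ in (1), with an error of the permitted size. What remains is a linear combination of expressions (4), with $j_e\ge1$ and $\theta^j$ of degree at most $K+1$. The absolute values of the coefficients sum to at most $L^{cK}$.

Let $\Delta$ be the complex polydisc $|y|,|z|\le L^{-3}$. The moment (3) is a product of at most $K+1$ ratios $(\alpha_e+i)/(\alpha_s+i')$ with $s=e^-$. Divide the numerator and denominator by $QM$ if $s\in C$, and by $M$ otherwise. Each ratio is then seen to be analytic and $O(1)$ on $\Delta$.

Next consider the digamma terms. If $e$ is rare, $\psi(\alpha_e+j_e)$ is $O(L)$ and independent of $M,Q$. Every other argument $Z$ is $M$ or $QM$ times a polynomial in $(y,z)$ that stays within $1/2$ of $1$ on $\Delta$. For real $Z>0$ we use [14, §5.11]
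$$\Big|\psi(Z)-\log Z+\frac1{2Z}+\sum_{i=1}^K\frac{B_{2i}}{2iZ^{2i}}\Big|\le\frac{|B_{2K+2}|}{Z^{2K+2}},$$
where the Bernoulli numbers satisfy $|B_{2i}|\le(2i)^{2i}$. Thus, up to an error $(L^c/Q)^K$, $\psi(Z)$ equals $\log M$ or $\log(QM)$ plus a function that is analytic and $O(1)$ on $\Delta$.

In the difference in (4), the logarithms cancel for a default transition. They leave $\log Q$ for a gate, $\log M+\log Q$ for a rare transition based in $C$, and $\log M$ for any other rare transition.

This proves (10) with analytic functions, bounded by $L^{cK}$ on $\Delta$, in place of the polynomials. The function multiplying $\log M$ is (11). By Cauchy's estimate, the coefficient of $y^iz^{i'}$ in each function is at most $L^{cK+3(i+i')}$. Discarding the terms with $i>K$ or $i'>K$ costs $O\big(L^{cK}(L^3/Q)^{K+1}\log M\big)$, which is of the permitted size. ∎

The next lemma is the key step. The value $t=0$ corresponds to no data set, but it can be reached by interpolation.

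**Lemma 4.** *Let $k\ge2$ and $r=2k+1\le K$. The coefficient $W(t)$ of $y^rz$ in $P_2$ is a polynomial in $t$ of degree at most $r$, and*
$$W(0)=\frac{2k}{|C|}\,c_k(G).$$

*Proof.* Treat $t$ as an indeterminate, and let $\langle\theta^j\rangle$ be the right side of (3), expanded as a power series in $y,z$. Extend $\langle\cdot\rangle$ linearly. This is consistent with writing a default probability as one minus the rest of its row, because the resulting rational identities hold for all positive parameters.

After the normalisation in the proof of Lemma 3, $t$ occurs only through the product $ty$. This proves the degree bound.

Each variable based in $C$ contributes a factor $z$, and each other variable contributes a factor $y$. So $\langle\cdot\rangle$ extends to formal power series. In computing $W$ we may replace $\nu_K$ by $\tilde\nu$, and discard monomials of degree two or more in the variables based in $C$.

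Now iterate the balance equations backwards until $C$ is reached. This converges formally, since any $L$ consecutive steps off $C$ include a rare one. Modulo the discarded monomials,
$$\sum_{e\text{ rare}}\tilde\nu(e^-)\theta_e=\frac1{|C|}\sum_\omega\theta^\omega. \tag{12}$$
Here $\omega$ ranges over paths that begin with a non-default transition based in $C$, have no later transition based in $C$, and end with a rare transition. The monomial $\theta^\omega$ is the product of the transition probabilities along $\omega$.

Set $t=0$. Jumps now have $\alpha_e=-1$, and all other rare transitions have $\alpha_e=0$. Since $(0)_i=0$ for $i\ge1$ and $(-1)_i=0$ for $i\ge2$, a path contributes only if its rare transitions are distinct jumps. Such a path begins with the gate of some vertex $v$. Its jumps form a *trail* from $v$ in $G'$, that is, a nonempty walk with distinct arcs. By Lemma 1(c), each trail arises from exactly one path.

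We evaluate (3) on this path. If $d_v$ is the in-degree of $v$, the gate contributes
$$\frac{M+d_v}{\alpha_{g_v}}=z(1+d_vy)+\text{terms divisible by }z^2.$$
A state off $C$ that is not one of the $p_a$ has all its weight on its default transition, and contributes $1$.

Let $p_1,\dots,p_d$ be the states $p_a$ on $C_u$, in order. By (5), $\alpha_{p_i}=M+i-1$, and the default transition at $p_i$ has weight $M+i$. For $i<d$, the path uses that transition as often as it leaves $p_{i+1}$; for $i=d$, it never uses it. The contribution of $C_u$ therefore telescopes to $(-1)^{j_u}/(M)_{j_u}$, where $j_u$ is the number of arcs of the trail that leave $u$.

Writing $\ell$ for the length of a trail and $v$ for its initial vertex, $|C|\,W(0)$ is thus the coefficient of $y^r$ in
$$\Sigma=\sum_{\text{trails}}\frac{(-1)^\ell(1+d_vy)}{\prod_u(M)_{j_u}}.$$

Every vertex has in-degree one or out-degree one. Hence $j_u\le1$ for $u\ne v$, and $j_v\le2$. If $j_v=2$ then $d_v=1$, and the factor $1+y$ in $(M)_2=M^2(1+y)$ cancels $1+d_vy$. Therefore
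$$\Sigma=\sum_{\text{trails}}(-y)^\ell-\sum_{\text{trails with }j_v=1}d_v\,(-y)^{\ell+1}.$$

View the second sum as running over pairs consisting of a trail with $j_v=1$ and an arc $a$ entering $v$.

If $a$ is not in the trail, prepending it gives a trail of length $\ell+1$. Every trail of length at least two arises exactly once in this way, because no vertex has both degrees greater than one. These pairs cancel all the terms with $\ell\ge2$ in the first sum.

If $a$ is in the trail, it must be the last arc, since $j_v=1$. The trail is then a simple cycle with a chosen initial vertex, and each such rooted cycle occurs once. Hence
$$\Sigma=-|E|\,y+\sum_{i\ge2}2i\,c_i(G)\,y^{2i+1}.\qquad∎$$

## V. Hardness of the Bayesian Entropy Estimator

Call an input $(x,D)$ *admissible* if $m^D\le n$. The strings of Section IV are admissible. We consider two tasks at accuracy $\varepsilon$:

- **MEAN:** output a number within $\varepsilon$ of $\mu(x)$.
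- **DIST:** given a rational $h$, output a number in $[F_x(h-\varepsilon)-\varepsilon,\ F_x(h+\varepsilon)+\varepsilon]$.

Computing $F_x(h)$ to within $\varepsilon$ solves DIST. So does computing quantiles to within $\varepsilon$, by $O(\log(1/\varepsilon))$ steps of bisection on the quantile level. Lower bounds for DIST therefore apply to both of these problems.

**Theorem 1.** *Fix $m\ge2$ and $\beta\in(0,1)$. Given $G$ and $2\le k\le N$, the number $c_k(G)$ can be computed deterministically in time $N^{O(1)}$, using $O(k^4)$ calls to MEAN on admissible inputs at accuracy $n^{-(4k+2)}$. These inputs have length $n\le N^{O(1)}$, and the exponents of $N$ do not depend on $k$.*

*Proof.* Let $r=2k+1$ and $K=12r\le L$. For $\rho\in\{1,r\}$, let $\lambda_i$ be the coefficient of $X^\rho$ in the $i$th Lagrange basis polynomial for the nodes $1,1/2,\dots,1/(K+1)$. Then
$$\sum_{i=1}^{K+1}\lambda_i\,i^{-j}=\mathbf 1\{j=\rho\}\quad(0\le j\le K),\qquad|\lambda_i|\le2^K(K+1)^{2K}.$$

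Define $(S_\rho g)(M)=\sum_i\lambda_i\,g(iM)$. For $0\le j\le K$, the operator $S_r$ maps $M^{-j}$ to $\mathbf 1\{j=r\}M^{-r}$. It maps $M^{-j}\log M$ to $\mathbf 1\{j=r\}M^{-r}\log M$ plus a multiple of $M^{-j}$. It follows that
$$(\Lambda g)(M)=2^r(S_r^2g)(2M)-(S_r^2g)(M)$$
annihilates all these functions except $M^{-r}\log M$, which it maps to $M^{-r}\log2$.

Let $Q_0=L^{c_1}$, with $c_1$ a large integer constant. Apply three operations to $\mu(x(M,Q,t))$:

1. Apply $\Lambda$ in $M$, at $M=Q_0^5$.
2. Apply $S_1$ in $Q$, at $Q=Q_0$.
3. Extrapolate by Lagrange's formula from $t=\frac32,\frac52,\dots,r+\frac32$ to $t=0$.

The result is a linear combination of $O(k^4)$ posterior means, all with parameters in the range (6). Its rational coefficients are computable in polynomial time, and their absolute values sum to at most $L^{cK}$. By Lemma 4, the main terms in (10) contribute exactly
$$W(0)\,Q_0^{-(5r+1)}\log2.$$

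Each string has $n\ge QM\ge Q_0^6$, so each oracle error is at most $n^{-2r}\le Q_0^{-K}$. Together with (10), this determines $W(0)$ with error at most
$$Q_0^{5r+1}(L^c/Q_0)^K\le\big(L^c/\sqrt{Q_0}\big)^K,$$
where $c$ does not depend on $c_1$. For large $c_1$ this is less than $1/(4L)$. Multiplying by $|C|/(2k)$ and rounding gives $c_k(G)$. Finally, every string has length at most $3LQM=N^{O(1)}$ and is constructed in polynomial time. ∎

The mean is an integral of the distribution function, but a Riemann sum with polynomially many terms is not in general accurate enough for Theorem 1. On our data it is, because the posterior is very smooth.

**Theorem 2.** *Theorem 1 remains true with DIST in place of MEAN, at the same accuracy and with $N^{O(1)}$ calls.*

*Proof.* We first show that, under (6),
$$\big|\mathbb E[e^{\mathrm i\xi\bar H}\mid x]\big|=O(e^{-Q})\qquad\text{for all }\xi\ge n^2. \tag{13}$$

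By Lemma 2 we may condition on $T_D$. Fix one gate, with initial state $g$ and probability $\vartheta$. Then $\vartheta$ is independent of the other rows and of the normalised remainder of its own row. Let $\eta'$ be the total non-default probability in these vectors.

By (7) with $i=Q$, we have $\eta\le Q^{-1/2}$, and hence $\eta'\le2Q^{-1/2}$, except with probability at most $e^{-Q}$. Condition on values of these vectors with $\eta'\le2Q^{-1/2}$. Each of them then has entropy at most $Q^{-1/3}$.

Decomposing the chain at its returns to $g$ gives
$$\bar H=\Psi(\vartheta)=\frac{h_2(\vartheta)+(1-\vartheta)U_0+\vartheta U_1}{(1-\vartheta)\ell_0+\vartheta\ell_1},$$
where $h_2$ is the binary entropy function. Here $\ell_1$ and $\ell_0$ are the mean return times when the gate is and is not taken. The numbers $U_1,U_0$ are the corresponding mean sums of row entropies before the return, with the entropy of the normalised remainder at $g$ included in $U_0$. None of these four numbers depends on $\vartheta$.

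From any other state, the default path reaches $g$ in fewer than $L$ steps, and it is followed with probability at least $1-\eta'\ge1/2$. Therefore $1\le\ell_i\le3L$ and $0\le U_i\le3LQ^{-1/3}$.

The density of $\vartheta$ is $p(\vartheta)\propto\vartheta^a(1-\vartheta)^{a'}$, with $a=M+O(L)$ and $a'=QM+O(L)$. Its mode $\vartheta_0=a/(a+a')$ is of order $1/Q$, and $p(\vartheta_0)=O(QM)$ by Stirling's formula. Since
$$p(\lambda\vartheta_0)\le p(\vartheta_0)\,e^{a(\log\lambda+1-\lambda)},$$
we have $p\le e^{-Q}$ outside $(\vartheta_0/2,2\vartheta_0)$.

Both $p$ and $\Psi$ are analytic on the rectangle
$$\vartheta_0/2\le\operatorname{Re}\vartheta\le2\vartheta_0,\qquad0\le\operatorname{Im}\vartheta\le1/(QM).$$
On it, $|p(\vartheta)|\le e^{O(1/M)}p(\operatorname{Re}\vartheta)$ and $h_2'(\vartheta)=\log Q+O(1)$. The numerator of $\Psi$ is $O(LQ^{-1/3})$, and its denominator is $\ell_0(1+O(L/Q))$. Hence
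$$\Psi'(\vartheta)=\frac{\log Q+O(1)}{\ell_0}.$$
In particular $\operatorname{Re}\Psi'\ge1/L$, so $\operatorname{Im}\Psi(\vartheta)\ge(\operatorname{Im}\vartheta)/L$.

In $\int e^{\mathrm i\xi\Psi}p\,d\vartheta$, replace the bottom side of the rectangle by the other three. The vertical sides and the rest of $[0,1]$ contribute $O(e^{-Q})$. The top side contributes $O(e^{-\xi/(LQM)})$, and $\xi/(LQM)\ge M\ge Q$. This proves (13).

We now use the Erdős–Turán inequality [15]. For a real random variable $Z$ and an integer $J\ge1$, the law of $Z$ modulo $1$ differs from the uniform law, on every interval, by
$$O\Big(\frac1J+\sum_{j=1}^J\frac{|\mathbb Ee^{2\pi\mathrm ijZ}|}{j}\Big).$$
Take $\delta=n^{-2}$, $\varepsilon=n^{-(4k+2)}$, $Y=\bar H\pm\varepsilon$, $Z=Y/\delta$ and $J=\lceil e^Q\rceil$. By (13), the bound is $O(Qe^{-Q})$. Since $Y>-\delta$,
$$\delta\sum_{j\ge0}\pi(Y>j\delta\mid x)=\delta\,\mathbb E\big[\lceil Y/\delta\rceil\mid x\big]=\mu(x)\pm\varepsilon+\frac\delta2+O(Qe^{-Q}).$$

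Let $\widehat F_j$ be the answer of DIST at $h=j\delta$, for $0\le j\le m/\delta$. The two choices of sign bound the oracle sum from above and below, giving
$$\delta\sum_j(1-\widehat F_j)-\frac\delta2=\mu(x)+O(\varepsilon+Qe^{-Q}).$$
This error is $O(Q_0^{-K})$, which suffices in the proof of Theorem 1. ∎

**Theorem 3.** *Fix $m\ge2$ and $\beta\in(0,1)$. The following hold for both MEAN and DIST on admissible inputs.*

*(i) At accuracy $2^{-b}$, with $b$ given in unary, the task is #P-hard under polynomial-time Turing reductions.*

*(ii) At accuracy $n^{-k}$, it is #W[1]-hard with parameter $k$. Unless $\mathrm{FPT}=\#\mathrm W[1]$, it has no deterministic algorithm with running time $g(k)n^{O(1)}$ for any computable $g$.*

*(iii) An algorithm with accuracy $2^{-b}$ and running time $n^{O(1)}2^{O(b^\gamma)}$, where $0<\gamma<1$, would count Hamiltonian cycles in time $2^{O((N\log N)^\gamma)}$.*

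*(iv) If $\beta$ is rational, accuracy $2^{-b}$ is achievable in polynomial time with a #P oracle. It is therefore achievable in deterministic polynomial time if and only if $\mathrm{FP}=\#\mathrm P$.*

*Proof.* For (i) and (iii), take $k=N$ in Theorems 1 and 2, so that $b=O(N\log N)$. Part (ii) follows from the same theorems and the #W[1]-hardness of computing $c_k(G)$.

For (iv), we discretise the sampler of [2], [3]. It generates the tree by $O(n)$ branching decisions, whose probabilities are rationals computable in polynomial time. Each Dirichlet vector has half-integer parameters, so it is a normalised vector of sums of squares of independent standard Gaussians. In total $O(n)$ Gaussians are needed.

Let $\varepsilon'=2^{-b}/(8m)$. For any fixed $c$, polynomially many fair bits suffice to simulate these variables so that, except with probability $\varepsilon'$, the tree is exact and every parameter has relative error at most $(\varepsilon'/n)^c$. By the Markov chain tree theorem, each stationary probability is a ratio of polynomials in $\theta$ of degree $L-1$ with nonnegative coefficients. Relative errors thus grow by a factor of only $O(L)$. The stationary distribution itself is found by solving a linear system of size $L\le n$.

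This gives a polynomial-time function of the fair bits, with dyadic values in $[0,m]$, that is within $\varepsilon'$ of an exact posterior sample except with probability $\varepsilon'$. A #P oracle evaluates its mean and its distribution function exactly, and these solve MEAN and DIST. ∎

**Remarks.** 1. Averaging $O(4^b)$ of the samples just described solves both tasks with probability at least $2/3$. Part (iii) shows that reducing the exponent from $O(b)$ to $O(b^\gamma)$ would give a power saving in the exponent for Hamiltonicity. We do not invoke the Exponential Time Hypothesis, since a refutation of its counting version has been announced [16]. Hypotheses that exclude only power savings are discussed in [17].

2. The lower bounds use the model prior only through $\pi(T_D)\ge(1-\beta)^L$. They therefore also hold for ordinary $D$th order Markov chains with $\mathrm{Dir}(1/2,\dots,1/2)$ priors. Uncertainty about the tree is not the source of the hardness.

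3. Suppose the stationary probabilities in the entropy rate are replaced by empirical context frequencies. The posterior mean then becomes a sum over observed contexts. Each term is the product of a frequency, the posterior probability of being a leaf [3], and the mean entropy of a Dirichlet vector [5]. This can be evaluated to $b$ bits in polynomial time for rational $\beta$. The hardness thus comes from the dependence of the stationary distribution on the parameters.

## VI. Concluding Remarks

When $m^D\le n$, the BCT posterior of the entropy rate is easy to sample from, yet its mean, probabilities and quantiles are #P-hard to compute to high precision. Unless $\mathrm{FP}=\#\mathrm P$, the exact polynomial-time recursions of the BCT framework cannot be extended to these quantities.

These are worst-case results in which $D$ grows with $n$. They do not limit computation at the statistical scale $n^{-1/2}$, where the sampler runs in polynomial time. Two questions remain open here: whether hardness persists for data drawn from the prior predictive distribution, and whether accuracy $\varepsilon$ can be achieved deterministically in time polynomial in $n$ and $1/\varepsilon$.
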